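\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Res}{Res}

\title{Arrival Times in the Cuernavaca Bus Model for General $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We replace the nonintersecting Poisson walks in the bus model of Baik, Borodin, Deift and Suidan by their standard $\beta$-analogue, in which the buses stay at least $\theta=\beta/2$ apart. We find the exact law of the arrival times at one checkpoint between the initial and the final positions. If these positions are packed and $\theta$ is an integer, the law is the Jacobi $\beta$-ensemble. For other $\theta>0$ only some of the buses stop at the checkpoint, and their arrival times are distributed as the eigenvalues with the same indices. General initial and final positions multiply the density by two Jack polynomials.
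\end{abstract}

\maketitle

\section{Introduction}

Krb\'alek and \v{S}eba \cite{KS} found that the intervals between buses in Cuernavaca follow the statistics of the Gaussian Unitary Ensemble. Baik, Borodin, Deift and Suidan \cite{BBDS} explained this with a model of $n$ Poisson walks conditioned not to meet. They observe their walks in two ways. The positions at a fixed time form a discrete ensemble, the Krawtchouk ensemble. The arrival times at a fixed place form, without any limit being taken, the Jacobi ensemble with $\beta=2$.

These walks have a well known analogue for every $\beta=2\theta>0$, constructed from Jack polynomials by Gorin and Shkolnikov \cite{GS} and studied by Huang \cite{H}. For a packed start, its fixed time law is a discrete $\beta$-ensemble in the sense of \cite{BGG}, whose pair interaction is a ratio of Gamma functions. We ask the other question of \cite{BBDS}: what does a person standing at a bus stop record?

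We show that the Gamma functions disappear and the arrival times interact exactly through $|t_k-t_l|^\beta$. For integer $\theta$ and packed end positions they form the Jacobi $\beta$-ensemble. For other $\theta$ the buses travel on different translates of $\Z$. The statement then holds for the buses that visit the stop, with the remaining eigenvalues integrated out.

Section \ref{S2} contains the model and the theorem. In Section \ref{S3} we continue the proposed density analytically in the position of the checkpoint, so that it makes sense even when some buses have passed. In Section \ref{S4} we show that the continued density detects which buses have passed, and we prove the theorem. In Section \ref{S5} we express the laws of individual rows of two Jack measures through individual eigenvalues. We also obtain $\mathrm{Sine}_\beta$ arrival statistics on an infinite route when $\beta$ is even.

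For $\theta=1$ and packed ends the theorem is due to \cite{BBDS}; Marchal \cite{Mar} gives a version for Young tableaux. For general $\theta$ and packed ends, the marginal laws of the first and the last bus amount to the known Jack series for extreme eigenvalues \cite{DK}, \cite[Ch.~13]{F}. For $\beta=1,2,4$, Borodin and Forrester \cite{BF} used identities of this kind to relate longest increasing subsequences to the hard edge. To our knowledge, the joint law and the intermediate buses have not been treated for general $\theta$. Our analytic continuation is a localized form of the continuation of Riesz distributions (see \cite{R} for general $\theta$). The integration by parts in Section \ref{S4} follows Aomoto \cite{A}, and the local exponents occurring there are familiar from Selberg correlation integrals \cite{FR}.

\section{The Model}\label{S2}

Fix $\theta>0$. A \emph{signature} is a vector $\lambda\in\Z^n$ with $\lambda_1\ge\dots\ge\lambda_n$. We write $|\lambda|=\sum\lambda_k$, and $\nu\subset\lambda$ if $\nu_k\le\lambda_k$ for all $k$. In state $\lambda$, bus $k$ is at
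\[
\ell_k=\ell_k(\lambda)=\lambda_k-\theta(k-1),
\]
and it moves one unit forward at rate
\[
r_k(\lambda)=\prod_{l\ne k}\frac{\ell_k-\ell_l+\theta}{\ell_k-\ell_l}.
\]
This rate is positive, except that it vanishes when the preceding bus is exactly $\theta$ ahead. The rates add up to $n$, so the process $\lambda(s)$ has generator $U-n$, where
\[
Uh(\lambda)=\sum_k r_k(\lambda)h(\lambda+e_k).
\]
Up to a shift in space and a linear change of time, this is the process of \cite{GS,H}.

We start at a signature $\mu$ and condition on $\lambda(T)=\kappa$. The model of \cite{BBDS} is the case $\theta=1$, $\mu=0$, $\kappa=(N^n)=(N,\dots,N)$. Let the checkpoint $x\in\mathbb R$ satisfy
\begin{equation}\label{between}
\ell_1(\mu)<x<\ell_n(\kappa)+1 .
\end{equation}
This implies $\mu\subset\kappa$. The buses that stop at $x$ are those in
\[
I_x=\{1\le i\le n:\ x+\theta(i-1)\in\Z\}.
\]
For $i\in I_x$, let $\tau_i$ be the time at which bus $i$ jumps from $x-1$ to $x$. If $\theta$ and $x$ are integers, every bus stops at $x$. If $\theta=p/q$ in lowest terms and $qx\in\Z$, every $q$th bus does. If $\theta$ is irrational, at most one does.

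Let $J_\lambda(z_1,\dots,z_n)$ be the Jack polynomial with parameter $\theta$ (that is, $\alpha=1/\theta$ in \cite{M}), normalized by $J_\lambda(1,\dots,1)=1$. It is extended to signatures by $J_{\lambda+(1^n)}=z_1\cdots z_nJ_\lambda$. Put $\Delta(t)=\prod_{k<l}(t_l-t_k)$. Expressions such as $1/t$ and $1-t$ are taken coordinatewise.

\begin{theorem}\label{main}
Let $\theta>0$ and assume \eqref{between}. Let $0<t_1<\dots<t_n<1$ have density proportional to
\begin{equation}\label{density}
J_\mu(1/t)\,J_\kappa(1-t)\,\Delta(t)^{2\theta}\prod_{k=1}^n t_k^{x-1}(1-t_k)^{-x-\theta(n-1)} .
\end{equation}
Then $(\tau_i/T)_{i\in I_x}$ and $(t_i)_{i\in I_x}$ have the same law.
\end{theorem}

For $\mu=0$ and $\kappa=(N^n)$, \eqref{density} is the Jacobi $\beta$-ensemble
\begin{equation}\label{jacobi}
\Delta(t)^{\beta}\prod_{k=1}^n t_k^{x-1}(1-t_k)^{N-x-\theta(n-1)},\qquad \beta=2\theta .
\end{equation}

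Since the total rate is constant, the conditioned jump times are uniform order statistics, independent of the order in which the buses move. We may therefore take $T=1$. As an example, let $\theta=n=x=2$ and $N=4$. There are eight jumps, and bus 2 reaches $x$ at the last one. Bus 1 reaches $x$ at the second or the third, with odds $5:2$. The density of $(\tau_1,\tau_2)$ is thus proportional to
\[
5\,\frac{t_1(t_2-t_1)^5}{5!}+2\,\frac{t_1^2(t_2-t_1)^4}{2!\,4!}=\frac{t_1t_2(t_2-t_1)^4}{24},
\]
in agreement with \eqref{jacobi}.

The proof in \cite{BBDS} cuts the paths at $x$ and evaluates each half by a Karlin--McGregor determinant. For $\theta\neq1$ the weight of a path depends on the order in which two distant buses jump, so the halves do not decouple. We shall use the backward equation instead.

We need the following standard facts (see \cite[Ch.~VI]{M} and \cite[Ch.~12]{F}).
\begin{itemize}
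\item[(J1)] The $J_\lambda$ form a basis of the symmetric Laurent polynomials, orthogonal on the unit torus with weight $|\Delta|^{2\theta}$. Each $J_\lambda$ is homogeneous of degree $|\lambda|$, with nonnegative coefficients that are continuous in $\theta$. Also $J_\lambda(1/z)=J_{(-\lambda_n,\dots,-\lambda_1)}(z)$.
\item[(J2)] (Pieri rules.) We have $(\sum z_k)J_\lambda=\sum r_k(\lambda)J_{\lambda+e_k}$. If $P$ is a symmetric polynomial, then $P(z)J_\lambda(z)$ involves only $J_\nu$ with $\nu\supset\lambda$, and $P(1/z)J_\lambda(z)$ only $J_\nu$ with $\nu\subset\lambda$.
\item[(J3)] (Branching and binomial formulas.) $J_\lambda(z_1,\dots,z_{n-1},1)$ involves only $J_\nu$ with $\lambda_{k+1}\le\nu_k\le\lambda_k$. If $\lambda$ is a partition, $J_\lambda(1-z)$ involves only $J_\nu(z)$ with $0\subset\nu\subset\lambda$.
\item[(J4)] $J_\lambda$ is an eigenfunction of $\sum_k z_k^2\partial_k^2+2\theta\sum_{k\ne l}\frac{z_k^2}{z_k-z_l}\partial_k$, with eigenvalue $\sum_k\lambda_k(\lambda_k-1+2\theta(n-k))$.
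\end{itemize}

On $0<t_1<\dots<t_n$ define
\[
w_n(t)=\Delta(t)^{2\theta}\prod_k t_k^{x-1},\qquad
f_\lambda(t)=\frac{J_\lambda(1/t)\,w_n(t)}{\prod_k\Gamma(x-\ell_k(\lambda))}.
\]
Kadell's integral \cite{K} states that for $\Re x>\lambda_1$ and $b>-1$,
\begin{equation}\label{kadell}
\int_{0<t_1<\dots<t_n<1}f_\lambda(t)\prod_k(1-t_k)^b\,dt
=\prod_{k=1}^n\frac{\Gamma(b+1+\theta(k-1))\,\Gamma(k\theta)}{\Gamma(\theta)\,\Gamma(x+b+1+\theta(n-1)-\ell_k)} .
\end{equation}
The commutator of the operator in (J4) with $\sum z_k$ is $2\sum z_k^2\partial_k+2\theta(n-1)\sum z_k$. Together with (J2), this gives $\sum z_k^2\partial_kJ_\lambda=\sum\ell_kr_kJ_{\lambda+e_k}$. Setting $z=1/t$ and using the translation invariance of $\Delta$, we obtain
\begin{equation}\label{translate}
\sum_k\frac{\partial f_\lambda}{\partial t_k}=\sum_kr_k(\lambda)f_{\lambda+e_k}.
\end{equation}
Finally, (J2) shows that for every symmetric polynomial $P$ there is a finite expansion
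\begin{equation}\label{mult}
Pf_\lambda=\sum_{\nu\subset\lambda}a_\nu(x)f_\nu,\qquad
a_\nu(x)=c_\nu\prod_k\frac{\Gamma(x-\ell_k(\nu))}{\Gamma(x-\ell_k(\lambda))},
\end{equation}
with $c_\nu$ independent of $x$. Each $a_\nu$ is a polynomial. It vanishes at $x=j-\theta(i-1)$ whenever $j$ is an integer with $\nu_i<j\le\lambda_i$.

\section{Analytic Continuation}\label{S3}

In this section $x$ is a complex variable. Let $\D$ be the open unit disc and $\widetilde\D$ the universal cover of $\D\setminus\{0\}$. The substitution $t_l=u_lu_{l+1}\cdots u_k$ maps $(0,1)^k$ onto $\{0<t_1<\dots<t_k<1\}$. It turns $w_k(t)\,dt$ into
\begin{equation}\label{cube}
\prod_{l=1}^k u_l^{d_l-1}\prod_{l<m\le k}(1-u_l\cdots u_{m-1})^{2\theta}\,du,
\end{equation}
with $d_l=lx+\theta l(l-1)$. A Laurent monomial in $t$ shifts the $d_l$ by integers. Let $\Sigma$ be the discrete set of those $x$ for which one of $d_1,\dots,d_n$ is an integer.

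\begin{lemma}\label{L1}
Regard $d_1,\dots,d_k$ as independent variables. Let $\Psi$ be holomorphic in $\D^k$ and continuous on its closure.
\begin{itemize}
\item[(i)] The integral of $\Psi$ against \eqref{cube} over $(0,1)^k$ extends holomorphically to $d_1,\dots,d_k\notin\Z$.
\item[(ii)] The integral over the part $u_i\cdots u_k>\varepsilon$ extends holomorphically to $d_1,\dots,d_{i-1}\notin\Z$, arbitrary $d_i,\dots,d_k$, and $\varepsilon\in\widetilde\D$.
\end{itemize}
Both extensions are jointly continuous in these parameters and $\theta>0$, and are locally bounded by a constant times $\sup|\Psi|$.
\end{lemma}

\begin{proof}
For (i), split each integral at $1/2$. For $\psi$ holomorphic in $\D$ and $\Re d>0$, $d\notin\Z$,
\[
\int_0^{1/2}u^{d-1}\psi(u)\,du=\frac1{e^{2\pi\mathrm i d}-1}\int_{|u|=1/2,\ 0\le\arg u\le2\pi}u^{d-1}\psi(u)\,du .
\]
After this replacement all contours stay away from $0$ and all factors are bounded.

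For (ii), do the same with $u_1,\dots,u_{i-1}$ only. Put $\varepsilon=e^{-\zeta}$ and $u_l=e^{-\zeta v_l}$ for $l\ge i$. Then $v$ ranges over the fixed simplex $v_l>0$, $\sum v_l<1$. The integrand is holomorphic and locally bounded for $\Re\zeta>0$, and this half-plane is $\widetilde\D$.
\end{proof}

We call $\varphi$ \emph{regular at} $\sigma<1$ if it is a finite sum of functions $P(t)\prod_kg(t_k)$ of the following kind. Here $P$ is a symmetric polynomial, and $g$ is integrable on $(\sigma,1)$ and holomorphic near a closed disc $|t-\sigma|\le\rho$ with $\sigma+\rho<1$. Put
\[
\|g\|=\sup_{|t-\sigma|\le\rho}|g(t)|+\int_{\sigma+\rho}^1|g(t)|\,dt .
\]
Polynomials are dense in this norm. Indeed, a change that is small in $L^1$ makes $g$ continuous on the union of the disc and $[\sigma+\rho,1]$, and Mergelyan's theorem applies to this set.

The indicator $\one\{t_i>\sigma'\}$ is a function of $\#\{k:t_k\le\sigma'\}$. Hence it is a linear combination of products $\prod_k\xi^{\one\{t_k\le\sigma'\}}$, and multiplication by it preserves regularity at every $\sigma<\sigma'$.

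For large $\Re x$ and real $s$ near $\sigma$, define
\[
F_\lambda[\varphi](s)=\int_{s<t_1<\dots<t_n<1}f_\lambda(t-s)\varphi(t)\,dt .
\]
For $s<\sigma$, define also $F^{i,\sigma}_\lambda[\varphi](s)=F_\lambda[\varphi\one\{t_i>\sigma\}](s)$. The function $\varphi$ is always held fixed when $x$ varies.

\begin{lemma}\label{L2}
Let $\varphi$ be regular at $\sigma$, let $B=\{|s-\sigma|<2^{-n-2}\rho\}$, and let $\widetilde B$ be the universal cover of $B\setminus\{\sigma\}$. Then $F_\lambda[\varphi]$ extends holomorphically to $(s,x)\in B\times\C$, and $F_\lambda^{i,\sigma}[\varphi]$ to $\widetilde B\times\C$. Convergence of $g$ in norm implies locally uniform convergence of both extensions. Moreover,
\begin{equation}\label{backward}
\partial_sF_\lambda[\varphi]=-\sum_kr_k(\lambda)F_{\lambda+e_k}[\varphi].
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $\sigma=0$, and put $\delta_k=2^{k-n-1}\rho$. Divide the domain according to the largest $k$ with $t_k<\delta_k$, taking $k=0$ if there is none. The $k$th piece is the product of $\{s<t_1<\dots<t_k<\delta_k\}$ and a fixed region in which $t_m\ge\delta_m$ for all $m>k$. On this piece set
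\[
t_l=s+(\delta_k-s)u_l\cdots u_k,\qquad l\le k.
\]
For $s\in B$ and $u\in\overline\D^k$ we have $|t_l|\le\frac32\delta_k$, whereas $t_m\ge2\delta_k$ for $m>k$. So the factors $g(t_l)$, $(t_m-t_l)^{2\theta}$ and $(t_m-s)^{x-1}$ with $l\le k<m$ are holomorphic in $(u,s,x)$. The factor $P(t)J_\lambda(1/(t-s))$ is a Laurent polynomial in $u$ with holomorphic coefficients.

After integrating out $t_{k+1},\dots,t_n$, we are in the situation of Lemma \ref{L1}, with $\Psi$ holomorphic in $(s,x)$ and continuous in $g$. The condition $t_i>0$ is automatic if $i>k$. Otherwise it reads $u_i\cdots u_k>-s/(\delta_k-s)$. This proves the extension and continuity statements for $x\notin\Sigma$.

If $g$ is a polynomial, then $F_\lambda[\varphi]$ is entire in $x$, by \eqref{mult}, scaling, and \eqref{kadell} with $b=0$. For general $g$, approximate by polynomials and apply the maximum principle on small circles around the points of $\Sigma$. Thus $F_\lambda[\varphi]$ is entire in $x$.

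For real $s<\sigma$ in $B$, the function $\varphi\one\{t_i>\sigma\}$ is regular at $s$, so $F^{i,\sigma}_\lambda[\varphi](s)$ is also entire in $x$. Its negative Laurent coefficients at the points of $\Sigma$ are holomorphic on $\widetilde B$ and vanish on an interval. Hence they vanish identically. The maximum principle extends the continuity in $g$ to $x\in\Sigma$. Finally, \eqref{backward} follows from \eqref{translate} for large $\Re x$, and therefore holds for all $x$.
\end{proof}

\section{Passing the Checkpoint}\label{S4}

Fix $1\le i\le n$ and $j\in\Z$, and let $x_*=j-\theta(i-1)$. Bus $i$ has reached $x_*$ precisely when $\lambda_i\ge j$. Consider
\[
G_\lambda(\varepsilon)=F_\lambda[\one\{t_i>\varepsilon\}](0).
\]
By Lemma \ref{L1}, $G_\lambda$ extends to $\varepsilon\in\widetilde\D$ for $x\notin\Sigma$. It is entire in $x$ for $0<\varepsilon<1$, and hence, as in the last proof, for all $\varepsilon\in\widetilde\D$. For general $x$ one expects noninteger powers of $\varepsilon$, caused by clusters of points near $0$. The main step of the paper is that none of them survives at $x_*$.

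\begin{lemma}\label{L3}
Let $x=x_*$. If $\lambda_i\ge j$, then $G_\lambda\equiv0$. If $\lambda_i<j$, then $G_\lambda$ is holomorphic in $\D$ and $G_\lambda(0)=F_\lambda[1](0)$.
\end{lemma}

\begin{proof}
It suffices to treat irrational $\theta$. To see this, represent $G_\lambda$ at $x_*$ by Cauchy's formula over a small circle in the $x$-plane that avoids $\Sigma$. The same circle serves for all nearby $\theta$. By Lemma \ref{L1}, the value of $G_\lambda$ at $x_*(\theta)$ is then continuous in $\theta$, locally uniformly on $\widetilde\D$. By \eqref{kadell}, so is $F_\lambda[1](0)$. Both assertions pass to the limit, the second by the maximum principle.

Let $\theta$ be irrational. We keep $i,j$ fixed and let $n\ge i$ vary. For a symmetric Laurent polynomial $R$, let $S_n(R)$ be the integral of $Rw_n$ over $0<t_1<\dots<t_n<1$, continued in $x$. Let $H_n(R)$ be the corresponding integral over the part $t_i>\varepsilon$, regarded as a function of $\varepsilon$. At $x_*$,
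\[
d_l\equiv\theta l(l-i)\pmod\Z .
\]
This is not an integer for $l<i$, so $H_n(R)$ is holomorphic at $x_*$ by Lemma \ref{L1}. Now
\[
G_\lambda=\frac{H_n(J_\lambda(1/t))}{\prod_k\Gamma(x-\ell_k)},\qquad x_*-\ell_i=j-\lambda_i .
\]
The first assertion follows.

Let $V_n$ be the span of the $J_\nu(1/t)$ with $\nu_i<j$. By (J2), it is closed under multiplication by symmetric polynomials. By \eqref{kadell}, $S_n(J_\nu(1/t))$ at $x=x_*+\eta$ is a positive constant times
\begin{equation}\label{poles}
\prod_{k=1}^n\frac{\Gamma(\eta+j-\nu_k+\theta(k-i))}{\Gamma(\eta+j+1-\nu_k+\theta(n-i+k-1))}.
\end{equation}
So $S_n(R)$ has at most a simple pole at $x_*$, and it has none if $R\in V_n$. If $n>i$ and $\nu_i\ge j$, the pole in \eqref{poles} is present.

Let $\mathcal M$ be the monodromy operator $\varepsilon\mapsto e^{2\pi\mathrm i}\varepsilon$ on functions on $\widetilde\D$. Put
\[
\omega_l=e^{2\pi\mathrm i\theta l(l-i)},\qquad
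\Pi_n=(\mathcal M-1)^2\prod_{l=i+1}^n(\mathcal M-\omega_l).
\]
The numbers $1=\omega_i,\omega_{i+1},\dots$ are distinct. We prove the following statements at $x=x_*$ by induction on $n$. Statement (b) contains the second assertion of the lemma.
\begin{itemize}
\item[(a)] $\Pi_nH_n(R)=0$ for every $R$.
\item[(b)] If $R\in V_n$, then $H_n(R)$ is holomorphic in $\D$ and equals $S_n(R)$ at $\varepsilon=0$.
\end{itemize}
We may take $R$ homogeneous. Write $d=\deg R+nx+\theta n(n-1)$, so that $e^{2\pi\mathrm i d}=\omega_n$ at $x_*$.

\emph{The case $n=i$.} By scaling, $H_i(R)$ is a constant times $\int_\varepsilon^1t^{d-1}dt$. Since $d\in\Z$ at $x_*$, this gives (a). Scaling also gives $H_i(R)=S_i(R)(1-\varepsilon^d)$ identically in $x$. Let $R=J_\nu(1/t)$ with $\nu_i<j$. If $\nu_1>j$, the factor $k=1$ in \eqref{poles} makes $S_i(R)$ vanish at $x_*$. If $\nu_1\le j$, then $d=ij-|\nu|\ge1$. In both cases (b) holds.

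\emph{The case $n>i$: reduction to one coefficient.} Put
\[
\widehat R=R(t_1,\dots,t_{n-1},1)\prod_{k<n}(1-t_k)^{2\theta}.
\]
The Taylor series of $(1-t)^{2\theta}$ converges uniformly on $\overline\D$. By Lemma \ref{L1}, statement (a) for $n-1$ therefore applies to $\widehat R$. If $R\in V_n$, then $R(t_1,\dots,t_{n-1},1)\in V_{n-1}$ by (J3). In that case (b) also applies to $\widehat R$, by the maximum principle in $\varepsilon$ and in $x$.

The integral $H_n(R)$ is homogeneous of degree $d$ in $\varepsilon$ and the upper endpoint. Euler's relation gives
\begin{equation}\label{euler}
(d-\varepsilon\partial_\varepsilon)H_n(R)=H_{n-1}(\widehat R),\qquad d\,S_n(R)=S_{n-1}(\widehat R).
\end{equation}
Applying $\Pi_{n-1}$ to the first equation, we find
\[
\Pi_{n-1}H_n(R)=A(R)\,\varepsilon^d
\]
for a constant $A(R)$. This proves (a). Extend $A$ linearly to all $R$.

If $R\in V_n$, write $H_{n-1}(\widehat R)=\sum_{m\ge0}b_m\varepsilon^m$. Since $d\notin\Z$, \eqref{euler} yields
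\[
H_n(R)=\sum_{m\ge0}\frac{b_m\varepsilon^m}{d-m}+A'\varepsilon^d,\qquad \frac{b_0}d=S_n(R).
\]
Because the $\omega_l$ are distinct, $A(R)$ is a nonzero multiple of $A'$. It remains to prove that $A$ vanishes on $V_n$. We do so by comparing $A$ with the functional $\Res_{x_*}S_n$, which vanishes there.

\emph{Relations satisfied by both functionals.} Let $X=(X_1,\dots,X_n)$ be a homogeneous Laurent polynomial vector field that is equivariant under permutations. Then
\[
\dv X:=\frac1{w_n}\sum_k\partial_k(w_nX_k)
=\sum_k\Big(\partial_kX_k+\frac{x-1}{t_k}X_k\Big)+2\theta\sum_{k<l}\frac{X_k-X_l}{t_k-t_l}
\]
is a symmetric Laurent polynomial. Write $tX$ for the field $(t_kX_k)_k$. For large $\Re x$, apply the divergence theorem to $((t_k-\varepsilon)X_kw_n)_k$ on the domain of $H_n$. Only the face $t_n=1$ contributes, so
\[
H_n(\dv tX)-\varepsilon H_n(\dv X)=(1-\varepsilon)H_{n-1}(\widehat{X_n}).
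\]
Here $X_n$ is symmetric in $t_1,\dots,t_{n-1}$, so (a) applies to the right side. Continuing to $x_*$ and applying $\Pi_{n-1}$, we get
\begin{equation}\label{ward}
A(\dv tX)=A(\dv X).
\end{equation}
In the same way, the field $((t_k-1)X_kw_n)_k$ gives $S_n(\dv tX)=S_n(\dv X)$ identically in $x$. The poles at $x_*$ are at most simple, so $\Res_{x_*}S_n$ also satisfies \eqref{ward}.

\emph{Uniqueness.} Fix an integer $L\ge j$. Let $W$ be the span of the monomial symmetric functions $m_\gamma$ with $\gamma_1\ge\dots\ge\gamma_n\ge-L$. Suppose that $\gamma_1>-L$ and that $\gamma_1$ occurs $p$ times in $\gamma$. Take
\[
X_k=t_k^{\gamma_1}\,m_{(\gamma_2,\dots,\gamma_n)}(t_l:l\ne k).
\]
Then $\dv X$ lies in $W$ and has degree $|\gamma|-1$. To compute $\dv tX$, use the identity
\[
\frac{t_k^{\gamma_1+1}t_l^a-t_k^at_l^{\gamma_1+1}}{t_k-t_l}=\sum_{e=a}^{\gamma_1}t_k^et_l^{\gamma_1+a-e},\qquad a\le\gamma_1.
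\]
A monomial of $m_\gamma$ arises in this way once for each of the $p(2n-p-1)/2$ pairs of variables in which at least one exponent is $\gamma_1$. Hence
\[
\dv tX=p\big(\gamma_1+x+\theta(2n-p-1)\big)m_\gamma+(\text{terms in $W$ that are lower in the dominance order}).
\]
At $x_*$ the leading coefficient is $p(\gamma_1+j+\theta(2n-p-i))$. It is nonzero, because $\theta$ is irrational and $2n-p-i\ge n-i>0$.

By induction on degree and dominance, a functional satisfying \eqref{ward} is therefore determined on $W$ by its value at $(t_1\cdots t_n)^{-L}=J_{(L^n)}(1/t)$. For $\Res_{x_*}S_n$ this value is nonzero, since $L\ge j$. So $A$ is a multiple of $\Res_{x_*}S_n$ on $W$, and it vanishes on $W\cap V_n$. As $L$ is arbitrarily large, (b) follows.
\end{proof}

\begin{lemma}\label{L4}
Let $x=x_*$ and let $\varphi$ be regular at $\sigma$. Then $F_\lambda^{i,\sigma}[\varphi]$ is holomorphic in $B$, and
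\[
F_\lambda^{i,\sigma}[\varphi](\sigma)=\one\{\ell_i(\lambda)<x\}\,F_\lambda[\varphi](\sigma).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L2} and the maximum principle in $s$, we may assume that $\varphi$ is a polynomial. By \eqref{mult}, $\varphi(t)f_\lambda(t-s)=\sum_{\nu\subset\lambda}a_\nu(x,s)f_\nu(t-s)$ with polynomial coefficients. Writing $d(\nu)=nx+\theta n(n-1)-|\nu|$, we have
\[
F_\lambda^{i,\sigma}[\varphi](s)=\sum_\nu a_\nu(1-s)^{d(\nu)}G_\nu\Big(\frac{\sigma-s}{1-s}\Big),\qquad
F_\lambda[\varphi](s)=\sum_\nu a_\nu(1-s)^{d(\nu)}F_\nu[1](0).
\]
If $\lambda_i<j$, then every $\nu$ has $\nu_i<j$, and Lemma \ref{L3} gives the claim. If $\lambda_i\ge j$, every term of the first sum vanishes: $G_\nu=0$ when $\nu_i\ge j$, and $a_\nu=0$ when $\nu_i<j$.
\end{proof}

From now on $x$ is the real number in \eqref{between}. Put
\[
\varphi_\kappa(t)=J_\kappa(1-t)\prod_k(1-t_k)^{-x-\theta(n-1)} .
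\]
With $N=\kappa_n$ and $b=N-x-\theta(n-1)>-1$, this equals $J_{\kappa-(N^n)}(1-t)\prod_k(1-t_k)^b$. It is therefore regular at every $\sigma<1$.

\begin{lemma}\label{L5}
We have $F_\lambda[\varphi_\kappa](s)=E_\lambda(1-s)^{|\kappa|-|\lambda|}$, where the constant $E_\lambda$ vanishes unless $\lambda\subset\kappa$.
\end{lemma}

\begin{proof}
The power of $1-s$ comes from scaling. By (J3), $J_{\kappa-(N^n)}(1-t)$ is a combination of the $J_\gamma(t)$ with $0\subset\gamma\subset\kappa-(N^n)$. Expand $J_\gamma f_\lambda$ by \eqref{mult} and integrate by \eqref{kadell}. The term $f_\nu$ acquires the factor $1/\Gamma(N+1-\nu_1)$, so it contributes only if $\nu_1\le N$. For this term to occur at all, the torus scalar product
\[
\big\langle J_\gamma(t)J_\lambda(1/t),\,J_\nu(1/t)\big\rangle=\big\langle J_\gamma(t),\,J_{\lambda-(N^n)}(t)\,J_{\nu-(N^n)}(1/t)\big\rangle
\]
must be nonzero. When $\nu_1\le N$, the last factor is a polynomial in $t$. Then (J2) forces $\lambda-(N^n)\subset\gamma$, and so $\lambda\subset\kappa$.
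\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose distinct times $\sigma_i\in(0,1)$, $i\in I_x$. For $0\le s<1$ set
\[
h(s,\lambda)=F_\lambda\Big[\varphi_\kappa\prod_{i\in I_x:\ \sigma_i>s}\one\{t_i>\sigma_i\}\Big](s).
\]
The $\sigma_i$ cut $[0,1)$ into intervals, which we take closed on the left. By Lemma \ref{L2}, $h$ is real analytic in $s$ on each interval and satisfies $\partial_sh=-Uh$. By Lemma \ref{L4}, it continues analytically from the left through each $\sigma_i$, and
\[
h(\sigma_i-,\lambda)=\one\{\ell_i(\lambda)<x\}\,h(\sigma_i,\lambda).
\]

We claim that $h(s,\lambda)=0$ whenever $\lambda\not\subset\kappa$. On the last interval this is Lemma \ref{L5}. Suppose that it holds at $s=\sigma_i$. The set $\{\lambda\not\subset\kappa\}$ is closed under jumps, so all the left derivatives $(-U)^mh(\sigma_i-,\cdot)$ vanish on it. By analyticity, the claim holds on the whole interval that ends at $\sigma_i$. It follows for all $s$ by backward induction.

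Thus $h$ solves a finite linear system on $\{\mu\subset\lambda\subset\kappa\}$, with the jump conditions above. By Lemma \ref{L5}, its terminal value is $h(1-,\lambda)=E_\kappa\one\{\lambda=\kappa\}$. The transition matrix of the buses over a time $s$ is $e^{-ns}e^{sU}$. By the Markov property,
\begin{equation}\label{final}
h(0,\mu)=E_\kappa e^n\,\Prob_\mu\big(\ell_i(\lambda(\sigma_i))<x\text{ for all }i\in I_x,\ \lambda(1)=\kappa\big).
\end{equation}
Since $x>\mu_1$, the left side is a convergent integral. Up to a positive constant, it is the integral of \eqref{density} over $\{t_i>\sigma_i,\ i\in I_x\}$. The same argument without constraints gives \eqref{final} with the total integral of \eqref{density} on the left and $\Prob_\mu(\lambda(1)=\kappa)$ on the right. In particular $E_\kappa\ne0$. Dividing the two identities, we obtain
\[
\Prob_\mu(\tau_i>\sigma_i,\ i\in I_x\mid\lambda(1)=\kappa)=\Prob(t_i>\sigma_i,\ i\in I_x).
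\]
These probabilities determine the joint law.
\end{proof}

\section{Fixed Times and Scaling Limits}\label{S5}

For a box $\square=(k,m)$ of a partition $\lambda$, let $a$ and $l$ be its arm and leg lengths. Put
\[
c(\square)=m-1-\theta(k-1),\qquad \mathsf h(\square)=(a+\theta l+\theta)(a+\theta l+1).
\]
By \cite{GS} (see \cite[Theorem 1.1]{H}), the unconditioned process started at $0$ satisfies
\begin{equation}\label{charlier}
\Prob(\lambda(s)=\lambda)=e^{-ns}s^{|\lambda|}\prod_{\square\in\lambda}\frac{\theta n+c(\square)}{\mathsf h(\square)} .
\end{equation}
The function $(T-s)^{nN-|\lambda|}/\prod_k\Gamma(N+1-\ell_k)$ is, up to a constant, the entry of $e^{(T-s)U}$ from $\lambda$ to $(N^n)$. This follows from \eqref{kadell} and \eqref{backward}, as in the last proof. So the bridge from $0$ to $(N^n)$ with $T=1$ has at time $s$ the law
\begin{equation}\label{kraw}
s^{|\lambda|}(1-s)^{nN-|\lambda|}\prod_{\square\in\lambda}\frac{(\theta n+c(\square))(N-c(\square))}{\mathsf h(\square)} .
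\end{equation}
This is the discrete $\beta$-ensemble of Krawtchouk type \cite{BGG}. For $x=j-\theta(i-1)$ we have $\{\lambda_i(s)\ge j\}=\{\tau_i\le s\}$. Theorem \ref{main} therefore links the two ensembles for every real $\theta>0$.

\begin{corollary}
Let $\theta>0$, $1\le i\le n$ and $1\le j\le N$. Suppose that $b_0=j-1-\theta(i-1)$ and $b_1=N-j-\theta(n-i)$ both exceed $-1$. Let $0<t_1<\dots<t_n<1$ have density proportional to $\Delta(t)^{2\theta}\prod t_k^{b_0}(1-t_k)^{b_1}$, and let $\lambda$ have the law \eqref{kraw}. Then
\[
\Prob(t_i\le s)=\Prob(\lambda_i\ge j),\qquad 0<s<1.
\]
\end{corollary}

Next we remove the terminal condition.

\begin{corollary}\label{free}
Let $\theta>0$. For the unconditioned buses started at $\mu$, and for $x>\mu_1$, the vector $(\tau_i)_{i\in I_x}$ has the law of $(t_i)_{i\in I_x}$ under the density proportional to
\[
J_\mu(1/t)\,\Delta(t)^{2\theta}\prod_kt_k^{x-1}e^{-t_k},\qquad 0<t_1<\dots<t_n .
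\]
For $\mu=0$ this is the Laguerre $\beta$-ensemble.
\end{corollary}

\begin{proof}
Take $\kappa=(N^n)$ and $T=N\to\infty$. The bridge has rates $r_k(\lambda)(N-\ell_k)/(N-s)$. These tend to $r_k(\lambda)$, so the bridge converges to the unconditioned process on bounded time intervals. In the rescaled density \eqref{density}, the factor $(1-t_k/N)^{N-x-\theta(n-1)}$ tends to $e^{-t_k}$, and it is at most $e^{-t_k/2}$ for large $N$. Dominated convergence completes the proof.
\end{proof}

Limit theorems for the Laguerre ensemble now transfer to the buses. Let $0<y_1<\dots<y_n$ have density proportional to
\[
\Delta(y)^\beta\prod_k y_k^{\beta(\mathsf a+1)/2-1}e^{-\beta y_k/2},\qquad \mathsf a>-1 .
\]
For $\mu=0$, the points in Corollary \ref{free} are $t_k=\theta y_k$, with $x=\theta(\mathsf a+1)$.

Consider first the bulk. Let $\mathsf a+1=m-n$, where $m$ is an integer and $m/n\to\gamma\in(1,\infty)$. Put $y_\pm=(\sqrt\gamma\pm1)^2$ and $\psi(y)=\sqrt{(y_+-y)(y-y_-)}/(2\pi y)$. Jacquot and Valk\'o \cite{JV} proved that for $y\in(y_-,y_+)$, the point process $\{2\pi\psi(y)(y_k-ny)\}$ converges in law to $\mathrm{Sine}_\beta$. This gives a counterpart of the sine kernel limit in \cite{BBDS}.

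\begin{corollary}
Let $\theta$ be a positive integer. Start the unconditioned buses at $\mu=0$ and observe them at $x=\theta(m-n)$, with $m$ and $y$ as above. As $n\to\infty$, the rescaled arrival times $\{2\pi\psi(y)(\tau_k/\theta-ny)\}_{k\le n}$ converge in law to $\mathrm{Sine}_{2\theta}$.
\end{corollary}

In particular, for $\theta=2$ the recorder sees the bulk statistics of the Gaussian Symplectic Ensemble.

Consider finally a checkpoint that stays near the start of the route. For fixed $\beta>0$ and $\mathsf a>-1$, Ram\'{\i}rez and Rider \cite{RR} proved that $ny_i$ converges in law to $\Lambda_i(\beta,\mathsf a)$, the $i$th smallest point of the hard edge process.

\begin{corollary}
Let $\theta>0$ and $s>0$, and let $\lambda$ have the Poissonized Jack--Plancherel law $e^{-s}(\theta s)^{|\lambda|}/\prod_{\square\in\lambda}\mathsf h(\square)$. For all positive integers $i,j$ with $j>\theta(i-1)$,
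\[
\Prob(\lambda_i\ge j)=\Prob\big(\theta\,\Lambda_i(2\theta,\ j/\theta-i)\le s\big).
\]
\end{corollary}

\begin{proof}
Corollary \ref{free} with $\mu=0$ and $x=j-\theta(i-1)$ gives $\Prob(\lambda_i(s/n)\ge j)=\Prob(\theta ny_i\le s)$, where $\mathsf a=j/\theta-i$. By \eqref{charlier}, $\lambda(s/n)$ converges in law to $\lambda$ as $n\to\infty$. This proves the identity at the continuity points of its right side. The left side is continuous in $s$, so the identity holds for every $s$.
\end{proof}

Transposing $\lambda$ replaces $\theta$ by $1/\theta$ in the Jack--Plancherel law, and $j\le\theta(i-1)$ implies $i>(j-1)/\theta$. Hence the last corollary, applied to $\lambda$ or to its transpose, expresses $\Prob(\lambda_i\ge j)$ as a hard edge probability for every box $(i,j)$.

\begin{thebibliography}{99}

\bibitem{A} K.~Aomoto. Jacobi polynomials associated with Selberg integrals. \emph{SIAM J. Math. Anal.} 18, 1987.

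\bibitem{BBDS} J.~Baik, A.~Borodin, P.~Deift, and T.~Suidan. A model for the bus system in Cuernavaca (Mexico). \emph{J. Phys. A} 39, 2006.

\bibitem{BF} A.~Borodin and P.~J. Forrester. Increasing subsequences and the hard-to-soft edge transition in matrix ensembles. \emph{J. Phys. A} 36, 2003.

\bibitem{BGG} A.~Borodin, V.~Gorin, and A.~Guionnet. Gaussian asymptotics of discrete $\beta$-ensembles. \emph{Publ. Math. IH\'ES} 125, 2017.

\bibitem{DK} I.~Dumitriu and P.~Koev. Distributions of the extreme eigenvalues of beta-Jacobi random matrices. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.

\bibitem{F} P.~J. Forrester. \emph{Log-gases and random matrices}. Princeton University Press, 2010.

\bibitem{FR} P.~J. Forrester and E.~M. Rains. A Fuchsian matrix differential equation for Selberg correlation integrals. \emph{Comm. Math. Phys.} 309, 2012.

\bibitem{GS} V.~Gorin and M.~Shkolnikov. Multilevel Dyson Brownian motions via Jack polynomials. \emph{Probab. Theory Related Fields} 163, 2015.

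\bibitem{H} J.~Huang. $\beta$-nonintersecting Poisson random walks: law of large numbers and central limit theorems. arXiv:1708.07115.

\bibitem{JV} S.~Jacquot and B.~Valk\'o. Bulk scaling limit of the Laguerre ensemble. \emph{Electron. J. Probab.} 16, 2011.

\bibitem{K} K.~W.~J. Kadell. The Selberg--Jack symmetric functions. \emph{Adv. Math.} 130, 1997.

\bibitem{KS} M.~Krb\'alek and P.~\v{S}eba. The statistical properties of the city transport in Cuernavaca (Mexico) and random matrix ensembles. \emph{J. Phys. A} 33, 2000.

\bibitem{M} I.~G. Macdonald. \emph{Symmetric functions and Hall polynomials}. Oxford University Press, second edition, 1995.

\bibitem{Mar} P.~Marchal. Rectangular Young tableaux and the Jacobi ensemble. arXiv:1510.06598.

\bibitem{RR} J.~A. Ram\'{\i}rez and B.~Rider. Diffusion at the random matrix hard edge. \emph{Comm. Math. Phys.} 288, 2009.

\bibitem{R} M.~R\"osler. Riesz distributions and Laplace transform in the Dunkl setting of type A. \emph{J. Funct. Anal.} 278, 2020.

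\end{thebibliography}

\end{document}
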